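\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Modeling Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\square$\medskip}
\biboptions{authoryear,square}

\begin{document}
\begin{frontmatter}

\title{Joint registration and segmentation under unknown translations: Minimax rates for planar image sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\it Dynamic contrast enhanced} (DCE) imaging is limited by noise and by patient motion. Segmentation is usually analyzed as if the motion had been removed exactly, which noise makes impossible. We determine the cost of this residual motion in the following model. Each of $n$ frames shows the same piecewise constant anatomy on a null background, with unknown intensities and an unknown translation, in white noise of known level $\sigma\le1$. The tissue boundaries are disjoint, have known H\"older regularity $\beta>1$, and have contrast bounded above and below in every frame.

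For planar images, we prove that the minimax Hausdorff risk for the boundaries, up to translation, is of exact order
\[
\Big(\frac{\sigma^2}{m}\Big)^{\frac{\beta}{\beta+1}}+\Big(\frac{\sigma^4}{m}\Big)^{\frac{\beta}{2\beta+1}}+\Big(\frac{\sigma^8}{m}\Big)^{\frac{\beta}{2\beta+3}},\qquad m=\frac{n}{\log(en/\sigma^2)}.
\]
The first term is the classical rate for still images, and the other two are due to motion. The rate is attained by alternating registration and segmentation, with an equivalence statistic that cancels misregistered frames exactly in expectation. In every dimension, we find the order of the number of frames into which a given exposure can be divided without loss in rate. In dimension three and higher, our bounds match for accuracies of order $\sigma^{2\beta}$ or coarser, and leave a polynomial gap for finer ones.
\end{abstract}

\begin{keyword}
DCE imaging \sep registration \sep segmentation \sep equivalence test \sep minimax rate
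\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{DCE imaging}
A DCE examination records the passage of a contrast agent in a long sequence of short exposures. Each frame is noisy, but all frames show the same tissues. One therefore tries to delineate the tissues from the whole sequence and to average within them.

\citet{Liu} proposed such a method, DCE-HiSET, which merges regions by equivalence tests. They identify motion and noise as the two obstacles to DCE imaging, and treat the second under the assumption that the sequence has been registered. In closing, they suggest an iterative process that would learn the registration together with the tissue signals.

\subsection{Limitations}
The two obstacles cannot be treated one after the other. Even when the anatomy is known, a frame with sharp edges and noise level $\sigma$ can only be located to within order $\sigma^2$, as in the location of a discontinuous signal \citep{IH}. This error does not decrease when frames are added. Averaging registered frames thus blurs every boundary by an unknown kernel of width $\sigma^2$.

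Three questions follow. When is the assumption of perfect registration harmless? Can a boundary be recovered more accurately than any frame can be located? If so, at what rate?

\subsection{Overview of this paper}
We study these questions for translations of a piecewise constant anatomy in $\R^d$, with disjoint $C^\beta$ boundaries that are visible in every frame. The number of tissues, their shapes and their time curves are unknown. Frame $j$ has a known noise level $\sigma_j\le1$. Define
\begin{equation}\label{info}
\I_k(\sigma,r):=\frac{r^{1+(d-1)/\beta}}{\sigma^2}\;\min\Big(1,\frac r{\sigma^2}\Big)\;\min\Big(1,\frac{r^{1/\beta}}{\sigma^2}\Big)^{k}.
\end{equation}
To recover all boundaries within a small Hausdorff distance $r$, up to translation, we prove that
\begin{align*}
\textstyle\sum_j\I_{2d-2}(\sigma_j,r)&\ge C\log(1/r)\quad\text{is sufficient (Theorem \ref{upper})},\\
\textstyle\sum_j\I_{d}(\sigma_j,r)&\ge c\log(1/r)\quad\text{is necessary (Theorem \ref{lower})}.
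\end{align*}
For $d=2$ the two conditions always agree up to constants. For $d\ge3$ they agree when all $\sigma_j^2\le r^{1/\beta}$.

The first factor in \eqref{info} is the information carried by a still frame. The second appears when the registration error exceeds the height $r$ of the smallest detail to be recovered. The third appears when it also exceeds the width $r^{1/\beta}$ of that detail. In the plane, at any fixed noise level $\sigma\le1$, the risk still tends to zero with the number of frames, but its exponent falls from $\beta/(\beta+1)$ to $\beta/(2\beta+3)$.

The procedure halves the error of a template at each iteration, using two statistics.\medskip\\
{\it The displacement measure} correlates transversal pieces of boundary within one frame. Its expectation does not depend on the registration error, as long as this error is within a margin.\medskip\\
{\it The equivalence statistic} has expectation exactly zero when the error exceeds the margin.\medskip

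Multiplying the two removes the bias due to registration, although the law of the registration error is unknown.\medskip

\noindent{\bf Reading Guide:} Section \ref{sec:method} gives the model (\S\ref{sec:model}), the two statistics (\S\ref{sec:stat}), the iteration and the main theorems (\S\ref{sec:iter}), and the role of the parameters (\S\ref{sec:par}). Section \ref{sec:res} derives the rates. Proofs of the lemmas and theorems are in the Appendices, followed by a table of notations.

\subsection{Prior approaches to segmentation and alignment}
\paragraph{Boundary estimation} The minimax theory for still images goes back to \citet{KT} and \citet{MT}; see \citet{KO} for recent work. With signal to noise ratio $\mathcal E$, the Hausdorff rate is $(\log\mathcal E/\mathcal E)^{\beta/(\beta+d-1)}$. These works do not include motion.

\paragraph{Registration} \citet{RM} and \citet{ADBS} bound the accuracy with which the shifts themselves can be estimated. Joint registration and segmentation has been formulated variationally \citep{YZK}. We know of no minimax analysis of this joint problem.

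\paragraph{Multi-reference alignment} The closest statistical work estimates a signal from shifted noisy copies. \citet{BG} treat smooth curves with a known shift distribution. \citet{Perry}, \citet{BNR} and \citet{RBO} treat finite-dimensional signals. \citet{DFZ} obtain minimax rates for band-limited functions on the circle. In their low-noise regime, unknown shifts do not change the rate, in contrast with what happens here. \citet{ALSS} give upper bounds for Sobolev functions of order greater than $d/2$, which excludes edges.

We borrow two ideas from this literature: the use of shift-invariant correlations \citep{SG}, and a lower bound on a mixture density by Jensen's inequality \citep{BNR}. We also use the splitting of Gaussian observations \citep{Nem}, medians of independent estimates \citep{NY}, and unbiased estimation of polynomials \citep{LNS}.

\section{Method}\label{sec:method}

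\subsection{Statistical observation model and objective}\label{sec:model}
Throughout, $|\cdot|$ is the maximum norm. Distances and Lipschitz constants refer to it, and gradients are measured in the dual norm. For $z\in\R^d$, $z_{-i}$ is $z$ without its $i$-th coordinate, and $z':=z_{-d}$. Fix known parameters $d\ge2$, $\beta>1$, $A,\rho>0$ and $H\ge1$.

\begin{defi}
An {\it anatomy} is a nonempty compact set $\Gamma\subset\R^d$ of diameter at most $3$ with the following property. Each $p\in\Gamma$ is the origin of an orthonormal coordinate system in which $\Gamma\cap(-\rho,\rho)^d$ is the graph of a function $g$ on $(-\rho,\rho)^{d-1}$, with $\nabla g(0)=0$ and $\|g\|_{C^\beta}\le A$. The set of anatomies is denoted $\mathcal G$.

An {\it image} of $\Gamma$ is a function $F:\R^d\to[-H,H]$ which is constant on each component of $\R^d\setminus\Gamma$, vanishes on the unbounded component, and jumps by at least $1$ in absolute value across $\Gamma$.
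\end{defi}
Tissues may be nested, disconnected or non-convex. We take $\rho$ small and $A$ large enough for $\mathcal G$ to contain the Euclidean unit sphere and its sufficiently small $C^\beta$ perturbations.

\begin{ass}\label{ass}
We observe
\[
dY_j(z)=F_j(z-\tau_j)\,dz+\sigma_j\,dW_j(z),\qquad z\in\R^d,\quad j=1,\dots,n.
\]
The $W_j$ are independent white noises and the $\sigma_j\in(0,1]$ are known. The $F_j$ are unknown images of one unknown $\Gamma\in\mathcal G$. The $\tau_j$ are unknown and arbitrary, subject to $\Gamma+\tau_j\subset[-3,3]^d$.
\end{ass}
The values of $F_1,\dots,F_n$ on a tissue form its time curve, on which no regularity is imposed. Since $\Gamma$ is identified only up to translation, our loss is
\[
\dist(\hat\Gamma,\Gamma):=\min_{v\in\R^d}d_H(\hat\Gamma+v,\Gamma),
\]
where $d_H$ is the Hausdorff distance. Estimators may be randomized.

We will repeatedly split a frame into {\it copies}. Let $a_i>0$ sum to one and let $Z_i$ be auxiliary independent white noises. A covariance computation shows that the processes
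\begin{equation}\label{split}
Y+\sigma\Big(a_i^{-1/2}Z_i-\sum_k a_k^{1/2}Z_k\Big)
\end{equation}
are independent, with the same mean as $Y$ and noise levels $\sigma/\sqrt{a_i}$.

\subsection{Equivalence statistic and displacement measure}\label{sec:stat}
Suppose that we have a template $\Gamma_0\in\mathcal G$ with $\dist(\Gamma,\Gamma_0)\le r\le r_*$. Absorbing a translation into the $\tau_j$, we may assume that $d_H(\Gamma,\Gamma_0)\le r$. We consider one frame and drop the index $j$.

Set $L:=2d$, $K:=20L$ and $\gamma:=\min(1,\beta-1)$. A number $\eps\le1/(8L)$ will be fixed in \ref{app:upper}. In this construction and its proofs, constants in $O(\cdot)$ depend only on $(d,\beta,A,\rho,H)$, whereas $C$ and $c$ may also depend on $\eps$. The threshold $r_*\le1/2$ is chosen after $\eps$, as small as needed.

\subsubsection{Charts and coarse registration}
Axis $i$ is called {\it transversal} at $p\in\Gamma_0$ if the normal $\nu$ at $p$ satisfies $|\nu_i|\ge|\nu|/2$. We describe everything for axis $d$; the other axes are obtained by permuting coordinates.

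\begin{lem}\label{charts}{\bf - Common charts -}
There are $\rho_1\in(0,1)$ and $C_0\ge1$, independent of $\eps$, with the following property. If axis $d$ is transversal at $p$, then in the box $\{|z'-p'|\le\rho_1,\ |z_d-p_d|\le2L\rho_1\}$ the sets $\Gamma$ and $\Gamma_0$ are graphs of $L$-Lipschitz functions $g$ and $g_0$. Moreover $\nabla g_0$ is $\gamma$-H\"older with constant $C_0$, and
\[
\|g-g_0\|_\infty\le C_0r,\qquad\|\nabla g-\nabla g_0\|_\infty\le C_0r^{1-1/\beta}.
\]
\end{lem}
In this box, $F=c_p+J_p\mathbf 1\{z_d\le g(z')\}$ with $1\le|J_p|\le2H$.

Let $q^i$ be a point of $\Gamma_0$ that maximizes $z_i$. In the chart at $q^i$, write $\Gamma$ and $\Gamma_0$ as $z_i=G_i(z_{-i})$ and $z_i=G_i^0(z_{-i})$. There $F=J_i\mathbf 1\{z_i\le G_i(z_{-i})\}$, because $F$ vanishes on $\{z_i>q_i^i+r\}$. Choose $\lambda\le\rho_1/8$ with $C_0(3\lambda)^\gamma\le\eps/2$. For $r_*$ small, $G_i$ and $G_i^0$ are then $\eps$-Lipschitz on $\{|y-q^i_{-i}|\le3\lambda\}$. Put $\mathcal C_i:=\{|y-q^i_{-i}|\le\lambda\}$.

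With $s_0:=\lambda/(2K)$ and a constant $M\ge16C_0$, we use the three scales
\[
s:=\min\{M(r+\sigma^2),s_0\},\qquad w:=\eps r^{1/\beta},\qquad\ell:=\min(s,w).
\]
We take $r_*$ so small that $2Mr\le s_0$ and $r\le w\le\lambda$. Thus $C_0r\le s/16$ and $\sigma^2/s\le C$.

\begin{lem}\label{reg}{\bf - Coarse registration -}
For a suitable $M$, there is an estimator $\hat\tau$ whose error $\xi:=\tau-\hat\tau$ satisfies
\[
\PP(|\xi|\le s)\ge c\quad\text{and}\quad\PP(|\xi|>s)\le C\sigma^2/s.
\]
\end{lem}
Lemmas \ref{charts} and \ref{reg} are proved in \ref{app:first}.\fin

We split the frame into equal copies, in a number that depends only on $d$. One copy gives $\hat\tau$. The others are shifted by $\hat\tau$, so that given $\xi$ they are independent with mean $F(\cdot-\xi)$. We still denote them by $Y$. {\it Each factor in the products below is computed from its own copy.}

We estimate $c_p$ by the average $\hat c_p$ of $Y$ over the cube of half-side $\rho_1/8$ centered at $(p',p_d+L\rho_1)$. We estimate $J_p$ by the difference $\hat J_p$ between the averages over the cubes centered at $(p',p_d-L\rho_1)$ and $(p',p_d+L\rho_1)$. The $\hat J_i$ are defined likewise. These estimators are unbiased when $|\xi|\le\lambda$. For every $\xi$, their means are bounded by $2H$ and their variances by $C\sigma^2$.

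\subsubsection{Equivalence statistic}
The event to be excluded, $|\xi|\ge10s$, is a union of $2d$ one-sided events. This is the setting of the intersection--union tests \citep{Berger} on which DCE-HiSET is built. A thresholded test would accept a small proportion of misregistered frames, and this proportion would not vanish as $n$ grows. We multiply the one-sided statistics instead.

Consider the $d$ slabs
\[
\Sigma_i:=\{z:\ z_{-i}\in\mathcal C_i,\ 3s\le G_i^0(z_{-i})-z_i\le4s\},
\]
and the $d$ slabs defined symmetrically at the points of $\Gamma_0$ that minimize $z_i$. Average $Y$ over each slab twice, using different copies, and let $\Pi$ be the product of these $4d$ averages.

\begin{lem}\label{filter}{\bf - Exact cancellation -}
We have $\E[\Pi\mid\xi]\ge\mathbf 1\{|\xi|\le s\}$ for all $\xi$, and $\E[\Pi\mid\xi]=0$ when $|\xi|\ge10s$.
\end{lem}
The proof is in \ref{app:filter}.\fin

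\subsubsection{Displacement measure}
Fix $p\in\Gamma_0$ at which axis $d$ is transversal. Let $\kappa$ be a smooth probability density supported in $[-1,1]^d$, and let $\zeta$ have density $\kappa$. Define two kinds of densities on $\R^d$, with $\zeta$ independent of $y$:
\begin{itemize}
\item $\omega_i$ is the density of $z+\ell\zeta$, where $z_{-i}=y$ is uniform on $\mathcal C_i$ and $z_i=G_i^0(y)$;
\item $\omega_p$ is the density of $(y,g_0(y))+\ell\zeta$, where $y$ is uniform on $\{|y-p'|\le w\}$.
\end{itemize}
For $i<d$ and $b\in\{p,d\}$, put
\[
V_i(u):=\int\partial_i\omega_i(z-u)\,dY(z),\qquad U_b(u):=\int\omega_b(z-u)\,dY(z),
\]
and define
\begin{equation}\label{S}
S:=\int_{|u|\le Ks}V_1(u)\cdots V_{d-1}(u)\,\Big\{\hat J_d\,\big(U_p(u)-\hat c_p\big)-\hat J_p\,U_d(u)\Big\}\,du.
\end{equation}
In expectation, the $V_i$ confine $u$ to curves almost parallel to axis $d$. Along such a curve, $U_p$ and $U_d$ each make one jump, and $S$ measures the distance between the two jumps. A translation of the frame moves both jumps together.

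Let $\bar\eta_i$ be the average of $G_i-G_i^0$ over $\mathcal C_i$. The translate $\Gamma^*:=\Gamma-\bar\eta$ does not depend on $p$, on the axis or on the frame. Its displacement from the template at $p$ is
\[
\delta_p:=g(p'+\bar\eta')-\bar\eta_d-p_d=O(r),\qquad\text{so that }(p',p_d+\delta_p)\in\Gamma^*.
\]

\begin{lem}\label{cross}{\bf - Invariance -}
There is a number $\Delta(\Gamma)=O(s)$, which depends neither on $\xi$ nor on the values of $F$, such that
\[
\E[S\mid\xi]=J_pJ_1\cdots J_d\,\Delta(\Gamma)\qquad\text{when }|\xi|\le10s.
\]
If $\Delta(\Gamma_0)$ denotes its known value when $\Gamma=\Gamma_0$, then
\[
\Delta(\Gamma)-\Delta(\Gamma_0)=\delta_p+O(\eps r).
\]
\end{lem}
The proof is in \ref{app:cross}.\fin

Let $\Lambda$ and $\tilde\Lambda$ be two independent versions of $\hat J_p\hat J_1\cdots\hat J_d$. We set
\[
N:=\Pi\,\Lambda\,\big(S-\Delta(\Gamma_0)\tilde\Lambda\big),\qquad D:=\Pi\,\Lambda\,\tilde\Lambda,
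\]
and write $\bar N$ and $\bar D$ for their expectations given $\xi$. Lemmas \ref{filter} and \ref{cross} show that, for {\it every} value of $\xi$,
\begin{equation}\label{key}
\bar N=\big(\Delta(\Gamma)-\Delta(\Gamma_0)\big)\bar D\qquad\text{and}\qquad\bar D\ge\mathbf 1\{|\xi|\le s\}.
\end{equation}

\begin{lem}\label{var}{\bf - Variances -}
We have
\[
\E(D-\bar D)^2\le C\sigma^2/s,\qquad\E(N-\bar N)^2\le Cr^2/\I_{2d-2}(\sigma,r).
\]
\end{lem}
The proof is in \ref{app:var}.\fin

\subsection{Segmentation by iterated registration}\label{sec:iter}
A {\it batch at scale $r$} is a set of independent frames, or copies of frames, with noise levels $\sigma_j\le1$, whose weights $\alpha_j:=\I_{2d-2}(\sigma_j,r)$ sum to at least a large constant $C_*$. In view of \eqref{key}, a batch gives the estimate
\[
\hat\delta_p:=\sum_j\alpha_jN_j\Big/\sum_j\alpha_jD_j.
\]
One iteration uses $B$ independent batches, as follows.
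\begin{enumerate}
\item Take an $\eps r$-net of $\Gamma_0$ with at most $Cr^{1-d}$ points.
\item For each point $p$ of the net and each transversal axis, move $p$ along that axis by the median of the $B$ values of $\hat\delta_p$.
\item Return the first member of a fixed dense sequence in $\mathcal G$ that lies within Hausdorff distance $r/4$ of the set of moved points. Return $\Gamma_0$ if there is none.
\end{enumerate}

\begin{prop}\label{step}{\bf - Halving the error -}
For suitable $\eps$, $r_*$ and $C_*$, if $\dist(\Gamma_0,\Gamma)\le r\le r_*$, the output $\Gamma_1$ satisfies $\dist(\Gamma_1,\Gamma)\le r/2$ with probability at least $1-Cr^{1-d}e^{-B/8}$.
\end{prop}
The full procedure starts from a first estimate of constant accuracy and iterates on fresh batches. In the next two theorems, the constants depend only on $(d,\beta,A,\rho,H)$.

\begin{theo}\label{upper}{\bf - Enough frames -}
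There are $C,r_*>0$ such that, under Assumption \ref{ass}, if $r\le r_*$ and
\[
\sum_{j=1}^n\I_{2d-2}(\sigma_j,r)\ge C\log(1/r),
\]
then there is an estimator $\hat\Gamma\in\mathcal G$ with $\PP(\dist(\hat\Gamma,\Gamma)>r)\le r$ for all anatomies, images and translations.
\end{theo}
Proposition \ref{step} and Theorem \ref{upper} are proved in \ref{app:upper}.\fin

\begin{theo}\label{lower}{\bf - Too few frames -}
There are $c,r_*>0$ such that, under Assumption \ref{ass}, if $r\le r_*$ and
\[
\sum_{j=1}^n\I_{d}(\sigma_j,r)\le c\log(1/r),
\]
then every estimator has $\PP(\dist(\hat\Gamma,\Gamma)>r)\ge1/2$ for some anatomy and some translations. This holds even for a single tissue of known intensity $1$, with $|\tau_j|\le\sigma_j^2$.
\end{theo}
The proof is in \ref{app:lower}.\fin

\subsection{Parameter interpretation}\label{sec:par}
The scale $s$ is the equivalence margin for the registration, and $w$ is the width of a boundary detail of height about $r$. When $w<s$, the statistic $S$ integrates over many possible alignments at resolution $w$, without selecting one. This produces the last factor in \eqref{info}.

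The level $\sigma_j$ is a ratio of noise to contrast, since images are normalized to have jumps of order one. In the plane, a frame therefore counts as the second, fourth or eighth power of its enhancement, depending on the accuracy sought.

\section{Results for a constant noise level}\label{sec:res}
Let $\sigma_j=\sigma\le1$ for all $j$. We write $\mathcal E:=n/\sigma^2$ for the total exposure, and $\mathcal R:=\inf_{\hat\Gamma}\sup\E\dist(\hat\Gamma,\Gamma)$ for the minimax risk under Assumption \ref{ass}. From \eqref{info},
\begin{equation}\label{growth}
\I_k(\sigma,tr)\ge t\,\I_k(\sigma,r)\qquad\text{for }t\ge1.
\end{equation}

\begin{cor}{\bf - Planar rate -}
For $d=2$, uniformly in $n\ge1$ and $\sigma\le1$, with $m:=n/\log(e\mathcal E)$,
\[
\mathcal R\asymp\Big(\frac{\sigma^2}{m}\Big)^{\frac{\beta}{\beta+1}}+\Big(\frac{\sigma^4}{m}\Big)^{\frac{\beta}{2\beta+1}}+\Big(\frac{\sigma^8}{m}\Big)^{\frac{\beta}{2\beta+3}}.
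\]
\end{cor}
{\it Proof.} Let $R$ be the largest of the three terms, so that $m\I_2(\sigma,R)=1$. Since $\sigma^2/m\le R\le(\sigma^2/m)^{\beta/(2\beta+3)}$, we have $\log(1/R)\asymp\log(e\mathcal E)$ for large $\mathcal E$. By \eqref{growth}, for a large constant $t$, Theorem \ref{upper} applies with $r=tR$ and Theorem \ref{lower} with $r=R/t$. As $\dist\le3$ on $\mathcal G$, this gives $R/(2t)\le\mathcal R\le4tR$. For bounded $\mathcal E$ both sides are of order one, by Theorem \ref{lower} with a small fixed $r$.\fin

The three regimes are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Frames & Accuracy & Rate\\\hline
$m\le\sigma^{-2/\beta}$ & coarser than $\sigma^2$ & $(\sigma^2/m)^{\beta/(\beta+1)}$\\
$\sigma^{-2/\beta}\le m\le\sigma^{2-4\beta}$ & between $\sigma^2$ and $\sigma^{2\beta}$ & $(\sigma^4/m)^{\beta/(2\beta+1)}$\\
$m\ge\sigma^{2-4\beta}$ & finer than $\sigma^{2\beta}$ & $(\sigma^8/m)^{\beta/(2\beta+3)}$\\\hline
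\end{tabular}
\end{center}

For a still object, the exposure can be divided among any number of frames without loss. This is the dose fractionation principle of \citet{HH}. Under motion, it holds up to the following threshold.

\begin{cor}{\bf - Dividing the exposure -}
Let $d\ge2$, and let $r_{\mathcal E}:=(\log\mathcal E/\mathcal E)^{\beta/(\beta+d-1)}$ be the rate for still images. Along any sequence with $\mathcal E\to\infty$ and $\sigma\le1$, we have $\mathcal R\ge cr_{\mathcal E}$ eventually, and
\[
\mathcal R=O(r_{\mathcal E})\quad\text{if and only if}\quad n=O(\mathcal E\,r_{\mathcal E}).
\]
\end{cor}
{\it Proof.} The last condition means $\sigma^2=O(r_{\mathcal E})$. At $r=tr_{\mathcal E}$, $n$ times the first factor in \eqref{info} equals $t^{1+(d-1)/\beta}\log\mathcal E$. Theorem \ref{lower} with $t$ small gives the first claim. If $\sigma^2=O(r_{\mathcal E})$, the other two factors equal one for $t$ large, and Theorem \ref{upper} applies. If $\sigma^2/r_{\mathcal E}\to\infty$ along a subsequence, the second factor tends to zero along it, and Theorem \ref{lower} eventually applies for every fixed $t$.\fin

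For planar boundaries with $\beta=2$, the threshold is of order $\mathcal E^{1/3}(\log\mathcal E)^{2/3}$ frames.

\section{Discussion}
In our model, assuming perfect registration leaves the rate unchanged exactly when the still-image accuracy is no finer than the registration error $\sigma^2$, up to constants. Beyond that point every method loses, including any combination of a registration tool with DCE-HiSET. An iterative scheme of the kind suggested by \citet{Liu} nevertheless remains consistent, and in the plane it is rate-optimal.

One case of this model remains open. For $d\ge3$ and $r<\sigma^{2\beta}$, our bounds have exponents $d$ and $2d-2$ in the last factor of \eqref{info}.

The upper bound does not cover rotations, deformations, junctions of boundaries or instrumental blur. It also uses $\beta$ and the $\sigma_j$. We have not optimized the constants or the computational cost, and we report no experiments. The lower bound holds in every larger model, so richer motions cannot improve the rates.

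\appendix

\section{Charts and first estimates}\label{app:first}
\noindent{\it Proof of Lemma \ref{charts}.} Take $\tilde p\in\Gamma$ within $r$ of $p$. For small $t\ge r$, within distance $O(t)$ of $p$, each surface lies within $O(t^{1+\gamma})$ of its tangent plane at $p$ or $\tilde p$. The angle between these planes is thus $O(r/t+t^\gamma)$, which tends to zero with $r$ when $t=\sqrt r$.

The slope of $\Gamma_0$ at $p$ is at most $2(d-1)<L$. For $\rho_1$ and $r$ small, the implicit function theorem therefore represents both sets, in a box twice as large as stated, as $L$-Lipschitz graphs bounded in $C^\beta$. It follows that $\eta:=g-g_0$ satisfies $\|\eta\|_\infty\le(L+1)r$. The gradient bound follows from the Landau--Kolmogorov inequality $\|\nabla\eta\|_\infty=O\big(\|\eta\|_\infty^{1-1/\beta}\|\eta\|_{C^\beta}^{1/\beta}\big)$.\fin

\begin{lem}\label{pilot}{\bf - First estimate -}
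For each $t>0$ there is $C_t$ such that any set of frames with noise levels $\sigma_j=O(1)$ yields an estimator $\tilde\Gamma\in\mathcal G$ with
\[
\PP\Big(\min_jd_H(\tilde\Gamma,\Gamma+\tau_j)>t\Big)\le C_t\Big/\sum_j\sigma_j^{-2}.
\]
\end{lem}
{\it Proof.} We may take $t$ small. Let $\mathcal K$ be the set of images of anatomies contained in $[-3,3]^d$. An anatomy is covered by $O(1)$ charts, so $\|F(\cdot+u)-F\|_2^2=O(|u|)$ on $\mathcal K$. By the Kolmogorov--Riesz theorem, $\mathcal K$ is totally bounded in $L^2$.

Suppose that a point of one anatomy is at distance more than $t$ from another anatomy. On the cube of half-side $t$ about this point, one image is constant and the other jumps by at least $1$. Their squared $L^2$ distance is then at least $ct^d$. We can thus fix $\theta>0$ such that images within $3\theta$ in $L^2$ have anatomies within $t$.

Take a $\theta$-net $F^1,\dots,F^k$ of $\mathcal K$, and let $P$ be the orthogonal projection onto its span. By the Weierstrass theorem there are polynomials $\pi_i$ on this span which, on the bounded set $P\mathcal K$, are nonnegative, at least $1$ within distance $\theta$ of $F^i$, and at most $1/(3k)$ beyond distance $2\theta$.

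Write $f_j:=F_j(\cdot-\tau_j)$. Replacing monomials by Hermite polynomials gives an unbiased estimator of $\pi_i(Pf_j)$ with variance at most $C_t\sigma_j^2$. Average these estimators over $j$ with weights proportional to $\sigma_j^{-2}$. By Chebyshev's inequality, outside an event of the stated probability, all $k$ averages differ from their means by less than $1/(3k)$.

The means sum to at least $1$, so one of them is at least $1/k$. The index $i$ with the largest average therefore has mean greater than $1/(3k)$. Hence $\|Pf_j-F^i\|_2\le2\theta$ for some $j$, and $\|f_j-F^i\|_2\le3\theta$. Return the anatomy of $F^i$.\fin

\noindent{\it Proof of Lemma \ref{reg}.} Put $t_0:=\lambda/4$ and apply Lemma \ref{pilot} to the frame with accuracy $t_0/4$. Outside an event of probability $C\sigma^2$, the difference $\max_{\tilde\Gamma}z_i-\max_{\Gamma_0}z_i$ is within $t_0/2$ of $\tau_i$ for each $i$. Rounding gives a guess in $(t_0/2)\mathbb Z^d$ with error at most $t_0$.

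Now fix a guess in $(t/2)\mathbb Z^d$ with error $|\xi|\le t$, where $s<t\le t_0$. Shift the frame by this guess, integrate it over $\{z_{-i}\in\mathcal C_i,\ |z_i-G_i^0(z_{-i})|\le2t\}$, and divide by the volume of $\mathcal C_i$. The result has variance at most $C\sigma^2t$ and mean
\[
J_i\,(2t+\xi_i+b_i),\qquad|b_i|\le C_0r+\eps t\le t/8.
\]
Divide by $\hat J_i$ and subtract $2t$. By Chebyshev's inequality, this estimates every $\xi_i$ within $t/4$, except with probability $C\sigma^2/t$. Correcting the guess and rounding it to $(t/4)\mathbb Z^d$ leaves an error of at most $t/2$.

Only $5^d$ guesses are possible at scale $t$, so a union bound allows the same data to be reused. We halve $t$ until $t\le s$. The total failure probability is at most $C_1\sigma^2/s$, with $C_1$ independent of $M$. Take $M:=\max(16C_0,2C_1)$. If $s=M(r+\sigma^2)$, this probability is at most $1/2$ and we are done.

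Otherwise $s=s_0$ and $\sigma^2\ge s_0/(2M)$, so the second claim is trivial. In this case we draw $\hat\tau$ uniformly from $-q^1+[-5,5]^d$. Since $|\tau+q^1|\le4$, the first claim holds.\fin

\section{Proof of Lemma \ref{filter} - Exact cancellation}\label{app:filter}
Given $\xi$, the mean of $\Pi$ is the product of the squared averages of $F(\cdot-\xi)$ over the $2d$ slabs. For $z\in\Sigma_i$ and $|\xi|\le\lambda$, the depth $\phi:=G_i((z-\xi)_{-i})-(z-\xi)_i$ satisfies
\[
3s+\xi_i-\frac{s+|\xi|}{16}\ \le\ \phi\ \le\ 4s+\xi_i+\frac{s+|\xi|}{16}.
\]
If $|\xi|\le s$, then $\phi>0$ and the average equals $J_i$, with $|J_i|\ge1$. The same holds for the opposite slabs. This proves the first claim.

Suppose that $|\xi|\ge10s$. By symmetry we may assume that $\xi_i=-|\xi|$ for some $i$. If $|\xi|\le\lambda$, then $\phi<0$ on $\Sigma_i$. If $|\xi|>\lambda$, then
\[
(z-\xi)_i\ge q_i^i-\eps\lambda-4s+\lambda>q_i^i+r.
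\]
In both cases $F(\cdot-\xi)$ vanishes on $\Sigma_i$.\fin

\section{Proof of Lemma \ref{cross} - Invariance}\label{app:cross}
Let $P^1,\dots,P^d,Q$ be independent with densities $\omega_1,\dots,\omega_d,\omega_p$, and let $\mathbf E$ denote expectation over them. In \eqref{S}, put $v=u-\xi$. When $|\xi|\le10s$, $v$ ranges over a cube that contains $\{|v|\le(K-10)s\}$ and is contained in $\{|v|\le(K+10)s\}$. Since $(K+11)s\le\lambda$, all the points below remain in their charts.

\paragraph{The curve} For $i<d$, let $\Psi_i(v):=G_i((P^i+v)_{-i})-P_i^i$. The map $\Psi$ is $\eps$-Lipschitz and $|\Psi(0)|\le C_0r+2\ell\le3s$. Hence $|\Psi|\le6s$ on $\{|v|\le(K+10)s\}$. For each $|t|\le(K+10)s$, the equation $v'=\Psi(v',t)$ thus has a unique solution $v'(t)$ in this range. The solution satisfies $|v'(t)|\le6s$ and is $\eps$-Lipschitz in $t$. Put
\[
a(t):=1\big/\det\big(\mathrm{Id}-\partial_{v'}\Psi(v'(t),t)\big)=1+O(\eps).
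\]
Integration in $z_i$ gives
\[
\E[V_i(u)\mid\xi]=J_i\int\omega_i(z)\Big|_{z_{-i}=y^i,\ z_i=G_i(y^i+v_{-i})-v_i}\,dy^i.
\]
Multiply these identities over $i<d$. For fixed $v_d=t$ and fixed $y^1,\dots,y^{d-1}$, change variables from $v'$ to $(G_i(y^i+v_{-i})-v_i)_{i<d}$. This map is injective. Its image contains the support of the integrand, because $|v'(t)|\le6s$. For every bounded measurable $\varphi$, we obtain
\begin{equation}\label{curve}
\int\varphi(v')\prod_{i<d}\E[V_i(u)\mid\xi]\,dv'=J_1\cdots J_{d-1}\,\mathbf E\big[\varphi(v'(t))\,a(t)\big].
\end{equation}

\paragraph{The two jumps} The conditional mean of the expression in braces in \eqref{S} is
\[
J_dJ_p\,\mathbf E\Big[\mathbf 1\{Q_d+v_d\le g(Q'+v')\}-\mathbf 1\{P^d_d+v_d\le G_d((P^d+v)')\}\Big].
\]
The function $t\mapsto Q_d+t-g(Q'+v'(t))$ increases at rate at least $1-L\eps\ge7/8$. Its absolute value at $0$ is at most $(7L+2)s$. It therefore has a unique zero $T$, and $|T|\le9Ls\le(K-10)s$. Define $\tilde T$ in the same way from $P^d$ and $G_d$.

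Along the curve, the difference of indicators is $\mathbf 1\{t\le T\}-\mathbf 1\{t\le\tilde T\}$. It is supported inside the range of integration for every $|\xi|\le10s$. With \eqref{curve}, this proves the first claim, with
\[
\Delta(\Gamma)=\mathbf E\int_{\tilde T}^{T}a(t)\,dt.
\]

\paragraph{Comparison with the template} We use a superscript $0$ for the same objects built from $\Gamma_0$. Put $\eta:=g-g_0$ and $\eta_i:=G_i-G_i^0$. By Lemma \ref{charts} and the choice of $w$, these functions vary by $O(\eps r)$ over distances $O(w)$.

Let $x:=(v'(T),T)$. The preceding bounds, applied with $r=0$, give $|x^0|=O(\ell)$ and $|\tilde T^0|=O(\ell)$. Subtracting the defining equations of $x$ and $x^0$ gives, for $i<d$,
\begin{align*}
x_i-x_i^0&=\eta_i((P^i+x^0)_{-i})+\big[G_i((P^i+x)_{-i})-G_i((P^i+x^0)_{-i})\big],\\
T-T^0&=\eta((Q+x^0)')+\big[g((Q+x)')-g((Q+x^0)')\big].
\end{align*}
Thus $|(x-x^0)'|\le C_0r+\eps|x-x^0|$ and $|T-T^0|\le C_0r+L|(x-x^0)'|$. It follows that $|x-x^0|=O(r)$, and the first equation yields
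\[
\mathbf E(x_i-x_i^0)=\bar\eta_i+O(\eps r).
\]
In the second equation, both arguments of $g$ are within $O(w)$ of $p'$. There, $\nabla g=\nabla g_0(p')+O(\eps)$ if $r_*$ is small. Hence
\begin{equation}\label{Tdiff}
\mathbf E(T-T^0)=\eta(p')+\nabla g_0(p')\cdot\bar\eta'+O(\eps r).
\end{equation}
The same argument with the $\eps$-Lipschitz function $G_d$ in place of $g$ gives $|\tilde T-\tilde T^0|=O(r)$ and
\begin{equation}\label{Ttdiff}
\mathbf E(\tilde T-\tilde T^0)=\bar\eta_d+O(\eps r).
\end{equation}

At each fixed $t$, the two curves differ by at most $2C_0r$. Since $\gamma\ge1-1/\beta$, Lemma \ref{charts} gives $|a(t)-a^0(t)|=O(r^{1-1/\beta})$. The integral of $a-a^0$ between $\tilde T^0$ and $T^0$ is therefore $O(\ell r^{1-1/\beta})=O(\eps r)$. Using $a=1+O(\eps)$, \eqref{Tdiff} and \eqref{Ttdiff}, we get
\[
\Delta(\Gamma)-\Delta(\Gamma_0)=\eta(p')+\nabla g_0(p')\cdot\bar\eta'-\bar\eta_d+O(\eps r).
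\]
The mean value theorem gives the same expansion for $\delta_p$.\fin

\section{Proof of Lemma \ref{var} - Variances}\label{app:var}
Given $\xi$, each of $\Pi$, $\Lambda$, $\tilde\Lambda$ and $D$ is a product of a bounded number of independent factors, with bounded means and variances at most $C\sigma^2/s\le C$. Their second moments are bounded, and $\operatorname{Var}(D\mid\xi)\le C\sigma^2/s$.

We now bound the variance of $S$, conditionally on an arbitrary $\xi$. Put $X_i:=\ell V_i$ for $i<d$, and let $X_d$ be $U_p$ or $U_d$. Then $X_i(u)=\int\phi_i(z-u)\,dY(z)$, where
\[
\|\phi_i\|_1\le C\ \ (i\le d),\qquad\|\phi_i\|_\infty\le\frac C\ell\ \ (i<d),\qquad\|\phi_d\|_\infty\le\frac{C}{\ell w^{d-1}}.
\]
The means of the $X_i$ are bounded by $C$. Their covariance functions satisfy
\[
|k_i(x)|\le C\sigma^2\|\phi_i\|_\infty\int|\phi_i(z^i)|\,\mathbf 1\{z^i+x\in\operatorname{supp}\phi_i\}\,dz^i.
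\]

Let $I\subset\{1,\dots,d\}$ have $k\ge1$ elements. Fix the points $z^i$, $i\in I$, and the coordinates of $x$ outside $I$. Suppose that two values of $x$ satisfy $z^i+x\in\operatorname{supp}\phi_i$ for all $i\in I$. Their difference $y$ then satisfies
\[
|y_i|\le4\ell+\eps|y|\ \ (i<d),\qquad|y_d|\le2(L+1)\ell+L|y'|,
\]
so $|y|\le C\ell$, since $L\eps\le1/8$. The set of all such $x$ with $|x|\le2Ks$ thus has volume at most $C\ell^ks^{d-k}$. Consequently,
\[
\int_{|x|\le2Ks}\prod_{i\in I}|k_i(x)|\,dx\le Cw^{1-d}\Big(\frac{\sigma^2}{\ell}\Big)^k\ell^ks^{d-k}\le Cw^{1-d}s^d\,\frac{\sigma^2}{s}.
\]
Write each $X_i$ as its mean plus its noise, and expand the product according to the set $I$ of noise factors. By independence,
\[
\operatorname{Var}\Big(\int_{|u|\le Ks}\prod_iX_i(u)\,du\ \Big|\ \xi\Big)\le Cw^{1-d}s^{2d}\,\frac{\sigma^2}{s}.
\]
This bound also holds with $X_d\equiv1$, and in all cases the mean of the integral is at most $Cs^d$ in absolute value.

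The statistic $S$ is a sum of three such integrals, multiplied by $\ell^{1-d}$ and by independent estimates of intensities. Put $\mu:=s(s/\ell)^{d-1}\ge s$ and $X:=S-\Delta(\Gamma)\tilde\Lambda$. For every $\xi$, we obtain
\[
\operatorname{Var}(X\mid\xi)\le C\mu^2w^{1-d}\frac{\sigma^2}s,\qquad|\E[X\mid\xi]|\le C\mu\,\mathbf 1\{|\xi|>10s\},
\]
where the indicator comes from Lemma \ref{cross}. Lemma \ref{reg} then gives $\E X^2\le C\mu^2w^{1-d}\sigma^2/s$. By \eqref{key},
\[
N-\bar N=\Pi\Lambda X+\big(\Delta(\Gamma)-\Delta(\Gamma_0)\big)(D-\bar D),
\]
and therefore
\[
\E(N-\bar N)^2\le C\sigma^2s\,w^{1-d}(s/\ell)^{2d-2}.
\]
Finally $s\le C\max(r,\sigma^2)$ and $s/\ell\le C\max(1,\sigma^2/r^{1/\beta})$. The right side is thus at most $Cr^2/\I_{2d-2}(\sigma,r)$.\fin

\section{Proof of Theorem \ref{upper} - Enough frames}\label{app:upper}
\noindent{\it Proof of Proposition \ref{step}.} Consider one batch, one point $p$ and one axis. Put $\mathcal A:=\sum_j\alpha_j\ge C_*$. We have $\sigma_j^2/s_j\le1/\alpha_j$, because $s_j\ge r$ and $\alpha_j\le r/\sigma_j^2$. By Lemmas \ref{reg} and \ref{var}, each of the three sums
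\[
\sum_j\alpha_j\mathbf 1\{|\xi_j|\le s_j\},\qquad\sum_j\alpha_j(D_j-\bar D_j),\qquad\frac1r\sum_j\alpha_j\big[N_j-\bar N_j-\delta_p(D_j-\bar D_j)\big]
\]
has variance at most $C\mathcal A$. The first has mean at least $c_1\mathcal A$ for some $c_1>0$, and the other two are centered.

Take $C_*$ large. By Chebyshev's inequality, with probability at least $3/4$, the first sum is at least $c_1\mathcal A/2$ and the other two are at most $\eps c_1\mathcal A/4$ in absolute value. On this event, \eqref{key} gives
\[
\sum_j\alpha_jD_j\ge\frac12\sum_j\alpha_j\bar D_j\ge\frac{c_1\mathcal A}4.
\]
By \eqref{key} and Lemma \ref{cross}, $|\bar N_j-\delta_p\bar D_j|\le O(\eps r)\bar D_j$. Hence $|\hat\delta_p-\delta_p|=O(\eps r)$. By Hoeffding's inequality and a union bound, all the medians obey this bound, except with probability $Cr^{1-d}e^{-B/8}$.

On that event, every moved point is within $O(\eps r)$ of $\Gamma^*$. Conversely, let $z\in\Gamma^*$. Take a point of $\Gamma_0$ within $O(r)$ of $z$, and an axis, say $d$, along which the normal at that point has its largest coordinate in absolute value. Some net point $p$ lies within $\eps r$ of $(z',g_0(z'))$. Axis $d$ is transversal at $p$ because $r$ is small, and $(p',p_d+\delta_p)$ is within $O(\eps r)$ of $z$.

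The set of moved points is therefore within Hausdorff distance $O(\eps r)$ of $\Gamma^*$. The implied constant does not depend on $\eps$. We now fix $\eps$ so that this distance is at most $r/8$. As $\Gamma^*\in\mathcal G$, the third step finds an anatomy $\Gamma_1$, and $d_H(\Gamma_1,\Gamma^*)\le3r/8$.\fin

\noindent{\it Proof of Theorem \ref{upper}.} Write $\I$ for $\I_{2d-2}$. Let $r_k:=2^kr$, and let $k_0\ge0$ be the largest $k$ with $r_k\le r_*$. We need $B$ batches at each scale $r_k$, $1\le k\le k_0$, and $B$ more at scale $r_{k_0}$ for the first estimate.

\paragraph{Building the batches} Place the frames end to end on a line, frame $j$ occupying length $\I(\sigma_j,r)$. Give the batches disjoint intervals, of length $3C_*2^{-k}$ at scale $r_k$. Their total length is $3C_*B$, so this is possible when $\sum_j\I(\sigma_j,r)\ge3C_*B$.

If the frames contained entirely in an interval have total length at least $C_*2^{-k}$, they form a batch at scale $r_k$ by \eqref{growth}. Otherwise, the interval covers a fraction $a$ of one of at most two further frames, with $a\,\I(\sigma_j,r)\ge C_*2^{-k}$. We then use a single copy of that frame, with $\tilde\sigma^2=\sigma_j^2/a$. It satisfies
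\[
r_k^{1+(d-1)/\beta}/\tilde\sigma^2\ge2^ka\,\I(\sigma_j,r)\ge C_*\ge1.
\]
Hence $\tilde\sigma^2\le r_k\le1$, both minima in \eqref{info} equal one, and $\I(\tilde\sigma,r_k)\ge C_*$. The fractions taken from any frame sum to at most one, so \eqref{split} makes all the batches independent.

\paragraph{Iterating} Every batch has $\sum_j\sigma_j^{-2}\ge C_*$. For $C_*$ large, Lemma \ref{pilot} gives $B$ independent estimates, each within distance $r_*/6$ of $\Gamma$ for $\dist$ with probability at least $3/4$. Choose one that is within $r_*/3$ of more than half of them. Except with probability $e^{-B/8}$, it exists and has error at most $r_*/2\le r_{k_0}$.

Now apply Proposition \ref{step} for $k=k_0,\dots,1$, each time conditionally on the earlier batches. The final error is at most $r$, except with probability $Cr^{1-d}e^{-B/8}$. This probability is at most $r$ for $B=\lceil C\log(1/r)\rceil$.\fin

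\section{Proof of Theorem \ref{lower} - Too few frames}\label{app:lower}
\paragraph{Hypotheses} Let $f$ be the indicator of the Euclidean unit ball. Fix a smooth function $\psi$ supported in $[-1,1]^{d-1}$, with $\int\psi=0$ and $\psi(0)=\|\psi\|_\infty=1$. Put $h:=C_2r$ and, in this appendix, $w:=C_3r^{1/\beta}$. Choose $k_*\ge cw^{1-d}$ points $x_k\in\R^{d-1}$ that are $4w$-separated and have Euclidean norms in $[0.4,0.6]$.

Let $\Gamma^k$ be the unit sphere with $h\psi((z'-x_k)/w)$ added to the graph of its upper half. For $k\ne k'$ we have $d_H(\Gamma^k,\Gamma^{k'})\ge ch$. For small $r$ these sets have the same bounding box, so $d_H(\Gamma^k+v,\Gamma^{k'})\ge|v|$. It follows that $\dist(\Gamma^k,\Gamma^{k'})\ge ch/2$.

Choose $C_2$ so that this exceeds $2r$. Then choose $C_3$ so that all $\Gamma^k$ belong to $\mathcal G$. For $r$ small, $h\le w\le1$.

Consider one frame with noise level $\sigma$, and put $a:=\sigma^2\le1$. Draw its translation from the density $\mu(u):=a^{-d}\kappa(u/a)$, independently of the other frames. Let $P_0$ be the resulting law when the image is $f$. Let $P_k$ be the law when it is the indicator $f+\chi$ of the region inside $\Gamma^k$. Then $|\chi|\le1$, $\int\chi=0$, $m:=\|\chi\|_1\le Chw^{d-1}$, and $\chi$ is supported in a cube of side $Cw$. We claim that
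\begin{equation}\label{KL}
\mathrm{KL}(P_k\|P_0)\le C\,\frac{hw^{d-1}}a\min\Big(1,\frac ha\Big)\min\Big(1,\frac wa\Big)^d\le C\,\I_d(\sigma,r).
\end{equation}
Given \eqref{KL}, Fano's inequality bounds the average probability of misidentifying $k$ from below by
\[
1-\frac{C\sum_j\I_d(\sigma_j,r)+\log2}{\log k_*}.
\]
This exceeds $1/2$ when $c$ and $r_*$ are small, which proves the theorem.

\paragraph{Reduction of \eqref{KL}} By convexity, $\mathrm{KL}(P_k\|P_0)\le m/(2a)$. This settles the case $a\le h$, so assume that $h<a$.

Write $f_u:=f(\cdot-u)$, $\chi_u:=\chi(\cdot-u)$ and $\bar f:=f*\mu$. We have $\|f_u-f_v\|_1\le C|u-v|$. Let $Q$ be the white noise law with mean $\bar f$. By Jensen's inequality,
\[
\frac{dP_0}{dQ}\ge\exp\Big(-\frac1{2a}\int\|f_u-\bar f\|_2^2\,\mu(u)\,du\Big)\ge c.
\]
Let $u$ and $v$ be independent with density $\mu$, and define
\[
X_0:=\frac{\langle f_u-\bar f,f_v-\bar f\rangle}a,\quad X_1:=\frac{\langle\chi_u,f_v-\bar f\rangle}a,\quad X_2:=\frac{\langle f_u-\bar f,\chi_v\rangle}a,\quad X_3:=\frac{\langle\chi_u,\chi_v\rangle}a.
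\]
Bounding KL by the $\chi^2$-divergence and computing the Gaussian second moments, we get
\begin{align*}
\mathrm{KL}(P_k\|P_0)&\le C\int\Big(\frac{dP_k}{dQ}-\frac{dP_0}{dQ}\Big)^2dQ\\
&=C\,\E\Big[e^{X_0}\big\{(e^{X_1}-1)(e^{X_2}-1)+e^{X_1+X_2}(e^{X_3}-1)\big\}\Big].
\end{align*}
Here $|X_0|\le C$ and $|X_1|,|X_2|,|X_3|\le m/a\le C$. Since $X_1$ and $X_2$ have the same law,
\begin{equation}\label{three}
\mathrm{KL}(P_k\|P_0)\le C\Big(\E X_1^2+\frac ma\,\E|X_3|+\big|\E[e^{X_0}X_3]\big|\Big).
\end{equation}
The support of $\chi$ meets any cube of side $2a$ in a volume at most $Ch\min(a,w)^{d-1}$. Hence
\begin{equation}\label{X3}
\E|X_3|\le\frac ma\,\big\||\chi|*\mu\big\|_\infty\le C\,\frac{mh\min(a,w)^{d-1}}{a^{d+1}}.
\end{equation}

\paragraph{The case $h<a\le w$} By \eqref{X3}, $\E|X_3|\le Ch^2w^{d-1}/a^2$. Also $\E X_1^2\le m^2/a^2\le Ch^2w^{d-1}/a^2$. Thus \eqref{three} gives \eqref{KL}.

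\paragraph{The case $w<a$} We must bound each term of \eqref{three} by $Ch^2w^{2d-1}/a^{d+2}$. For the second term, this follows from \eqref{X3} and $m\le Cw$.

For the first term we use $\int\chi=0$. The product $\langle\chi_u,f_v\rangle$ vanishes unless the sphere shifted by $v$ meets the cube that supports $\chi_u$. Given $u$, this has probability at most $Cw/a$. As $aX_1$ is this product minus its conditional mean given $u$,
\[
\E X_1^2\le Cm^2w/a^3\le Ch^2w^{2d-1}/a^{d+2}.
\]

For the third term, let $\Upsilon(x):=\langle\chi_x,\chi\rangle$. This function has integral zero, satisfies $\|\Upsilon\|_1\le m^2$, and is supported in $\{|x|\le Cw\}$. For fixed $v$, $X_0$ is $(C/a)$-Lipschitz in $u$, because $|f_v-\bar f|\le1$. The function $u\mapsto e^{X_0}\mu(u)$ is therefore $Ca^{-d-1}$-Lipschitz. Subtracting its value at $u=v$ gives
\[
\Big|\frac1a\int e^{X_0}\mu(u)\,\Upsilon(u-v)\,du\Big|\le C\,\frac{m^2w}{a^{d+2}}\le C\,\frac{h^2w^{2d-1}}{a^{d+2}}.
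\]
Averaging over $v$ completes the proof of \eqref{KL}.\fin

\section{Notations}
\noindent\begin{tabular}{cl}
$\Gamma$, $\Gamma_0$, $\Gamma^*$ & true anatomy, template, translate of $\Gamma$ being estimated\\
$F_j$, $\tau_j$, $\sigma_j$ & image, translation and noise level of frame $j$\\
$r$, $\xi$ & accuracy of the template, registration error\\
$s$, $w$, $\ell$ & equivalence margin, width of a detail, smoothing scale\\
$J_p$, $J_i$ & jumps of the image near $p$ and near $q^i$\\
$\Pi$, $S$ & equivalence statistic, displacement measure\\
$N$, $D$ & contributions of a frame to the ratio $\hat\delta_p$\\
$\I_k$, $\mathcal E$ & information of a frame, total exposure
\end{tabular}

\end{document}
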